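# On the Exact Cost of Learning to Cooperate with Open-Ended Partners in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A partner in a repeated game is open-ended if no finite sequence of mistakes changes what a given expert strategy earns against him in the long run. Loftin and Oliehoek (2022) showed that such a partner can force regret close to $\frac12(1-\frac2N)^2$ in an $N\times N$ game, and asked whether no-regret learning becomes possible when both agents are computable. We determine the minimax regret exactly, in every finite game and for a broad class of experts. The value is $1-\frac1N$ in their game, and can be arbitrarily close to $1$ in a $2\times2$ game. It is attained by a strategy that does not learn. We also answer their question: against any computable randomized learner, computable partners force the same value. Finally, we show that this last result fails if the partner's evaluation horizon must also be computable.

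## 1. Introduction

An agent that experiments with an unfamiliar partner risks doing permanent damage to their interaction. It is natural to hope that learning becomes easier once the partner is known to forgive every mistake. We ask how much this knowledge is worth.

Call the learner *Alice* and her partner *Bob*. Alice wants to match the long-run payoff of the best strategy in a finite set of experts. Loftin and Oliehoek (2022, Theorem 4.7) considered the $N\times N$ coordination game with its fixed-action experts. For $N\ge3$ and every small $\delta>0$, they proved that any learner suffers regret at least

$$\frac12\left[\frac{N-2}{N}-\delta\right]^2 \tag{1}$$

against some forgiving, or *open-ended*, partner. That partner need not be computable even when Alice is, and they left the computable case open.

Our main result, Theorem 4.5, shows that open-endedness is worth nothing in the worst case. Alice can do no better than to choose at random, before play begins, between the experts and her maximin strategy. This gives the exact minimax regret in every finite game, for expert sets that include all finite sets of stationary or reactive strategies. In the coordination game, (1) becomes $1-\frac1N-\delta$ for all $N\ge2$. For $N=3$ the constant rises from $\frac1{18}$ to $\frac23$. Moreover, Bob can be computable whenever Alice is.

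The main idea is that Bob never decides once and for all that Alice has committed to an expert. He cooperates provisionally, and withdraws cooperation when he finds a test that she has an appreciable chance of failing. A counting argument shows that a true follower of the expert is tested in this way only finitely often.

Section 4 states the theorem, and Section 5 proves it. Section 6 shows that partners who merely wait a computable time before cooperating could not give the same result.

## 2. Preliminaries

Alice and Bob move simultaneously, with finite action sets $A$ and $B$, where $|B|\ge2$. Alice receives $G(a,b)\in[0,1]$, and we extend $G$ bilinearly to mixed actions. Her maximin value is

$$v=\max_{x\in\Delta(A)}\min_b G(x,b)=\min_{y\in\Delta(B)}\max_a G(a,y).$$

Let $\mathcal H_n=(A\times B)^n$ and $\mathcal H=\bigcup_n\mathcal H_n$, and write $h_n$ for the history after $n$ stages. Strategies are maps $\pi:\mathcal H\to\Delta(A)$ and $\phi:\mathcal H\to\Delta(B)$. By Kuhn's theorem, these also represent learners with private random memory. We write $\Pr_{\pi,\phi}\{\cdot\mid h\}$ for the law of play started from $h$, which is defined even if $h$ has probability zero. Set

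$$W_s(\pi,\phi\mid h)=\mathrm E_{\pi,\phi}\Big[\frac1s\sum_{n=|h|+1}^{|h|+s}G(a_n,b_n)\,\Big|\,h\Big],$$

and let $V=\liminf_s W_s$ and $\overline V=\limsup_s W_s$. We omit $h$ when it is empty.

A strategy is *computable* if its action probabilities can be computed from the history to any requested precision. We ask less of Alice, and call $\pi$ a *computable learner* if the products $\prod_{n\le |h|}\pi(a_n\mid h_{n-1})$ can be computed from $h$ in this sense. This includes every probabilistic Turing machine with private memory that produces each action almost surely.

## 3. Related Work

Guarantees against adaptive partners usually limit the time needed to evaluate an expert (de Farias and Megiddo, 2003) or the partner's memory (Arora et al., 2012). Liu et al. (2026) prove that a related finite-horizon regret is linear against opponents with perfect recall. For open-ended partners, we know of no improvement on (1) and no earlier solution of the computable case.

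In general reinforcement learning, Ryabko and Hutter (2008) give policies that learn any countable class of sufficiently forgiving environments, without requiring these policies to be computable. Lattimore and Hutter (2011) defeat any computable deterministic policy by diagonalization, and note that their argument does not cover randomized policies.

Our proof keeps two ideas from Loftin and Oliehoek: favoring an expert that Alice is unlikely to settle on, and spending a summable error budget. Their grim-trigger example also uses a lottery over experts. Our repeated tests resemble the review strategies of Radner (1985), and our counting argument is in the spirit of the finite injury method (see Soare, 1987). Section 6 uses the "fireworks" technique of Kurtz and Kautz, as presented by Rumyantsev and Shen (2013), and the random price of Bergemann and Schlag (2008).

## 4. Adaptive Regret

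The following notions are those of Loftin and Oliehoek. Throughout, $E$ is a finite, nonempty set of strategies for Alice.

**Definition 4.1.** Alice's *adaptive regret* is $\mathcal R(\pi,\phi)=\max_{e\in E}V(e,\phi)-V(\pi,\phi)$. The strategy $\phi$ is *open-ended* if there are numbers $\mu_e$ with $V(e,\phi\mid h)=\mu_e$ for all $e\in E$ and $h\in\mathcal H$.

### 4.1. Regular Experts

An exact formula needs some condition on $E$. For instance, it should not count two copies of one expert separately. We require that each expert have a well-defined range of payoffs, and that Bob be able to tell the experts apart.

**Definition 4.2.** The set $E$ is *regular* if there are numbers $m_e\le M_e$ and a sequence $\alpha_s\to0$ such that, for all $h$ and $s$:

- **(R1)** For each $e\in E$, the values $\inf_\phi W_s(e,\phi\mid h)$ and $\sup_\phi W_s(e,\phi\mid h)$ lie within $\alpha_s$ of $m_e$ and $M_e$ respectively.
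- **(R2)** There are a strategy $\phi$ and a map $g:\mathcal H_{|h|+s}\to E$ with $\Pr_{e,\phi}\{g=e\mid h\}\ge1-\alpha_s$ for all $e\in E$.

Bob can always play his minimax action, so $m_e\le v$.

An expert is *reactive* with memory $k\ge0$ if, after the first $k$ stages, its mixed action is a function $f_e$ of Bob's last $k$ actions. Examples include fixed actions, stationary mixed strategies, tit-for-tat, and fictitious play over a finite window. The next proposition is proved in Appendix A.

**Proposition 4.3.** *In any game, a finite set of reactive experts with distinct maps $f_e:B^k\to\Delta(A)$ is regular. For a stationary expert, $m_e=\min_bG(e,b)$ and $M_e=\max_bG(e,b)$.*

### 4.2. Lottery Strategies

Let $P=\{p\in[0,1]^E:\sum_ep_e\le1\}$. The *lottery* $p\in P$ follows expert $e$ forever with probability $p_e$. With the remaining probability $p_0$, it plays a maximin mixed action forever. For regular $E$, define

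$$r_e(p)=(1-p_e)(M_e-v)+\sum_{d\in E\setminus\{e\}}p_d(v-m_d),\qquad \rho(G,E)=\min_{p\in P}\max_{e\in E}r_e(p). \tag{2}$$

**Proposition 4.4.** *If $E$ is regular, some lottery has regret at most $\rho(G,E)$ against every partner.*

*Proof.* Take a minimizer $p$ in (2). Given $\phi$, let $e$ maximize $V(e,\phi)$. The limit inferior is superadditive, so the lottery earns at least $p_0v+\sum_dp_dV(d,\phi)$. By (R1), $m_d\le V(d,\phi)\le M_d$ for every expert $d$. The regret is therefore at most

$$(1-p_e)M_e-\sum_{d\ne e}p_dm_d-p_0v=r_e(p).\qquad\square$$

Our main result is that no learner improves on this guarantee, even against open-ended partners.

**Theorem 4.5.** *Let $G$ be any finite game and let $E$ be regular. For every strategy $\pi$ and every $\delta>0$, there is an open-ended strategy $\phi$ such that*

$$\mathcal R(\pi,\phi)\ \ge\ \max_{e\in E}V(e,\phi)-\overline V(\pi,\phi)\ \ge\ \rho(G,E)-\delta. \tag{3}$$

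*Consequently,*

$$\min_\pi\sup_{\phi\text{ open-ended}}\mathcal R(\pi,\phi)=\min_\pi\sup_\phi\mathcal R(\pi,\phi)=\rho(G,E).$$

*If the payoffs are rational, the experts are computable, and $\pi$ is a computable learner, then $\phi$ in (3) can be chosen computable.*

**Example 1.** In the $N\times N$ coordination game, $G(a,b)=1$ if $a=b$ and $0$ otherwise. For $N\ge2$ and the fixed-action experts, we have $v=\frac1N$, $m_e=0$ and $M_e=1$. Hence $r_e(p)=1-\frac1N+\frac1N\sum_dp_d-p_e$. These numbers have average $1-\frac1N$ and are all equal at $p=0$, so $\rho=1-\frac1N$.

**Example 2.** Take the $2\times2$ game in which Alice receives $1$ if Bob plays his first action and $0$ otherwise. For any $K$ distinct stationary experts, $r_e(p)=1-p_e$, so $\rho=1-\frac1K$.

Both examples are extremal. With any $K$ experts in any game, the uniform lottery earns at least a $\frac1K$ share of the best expert's value, and so has regret at most $1-\frac1K$.

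**Corollary 4.6.** *For regular $E$, Alice can guarantee nonpositive regret against open-ended partners if and only if either $M_e\le v$ for all $e$, or some $e$ satisfies $m_e\ge M_d$ for all $d\ne e$.*

*Proof.* In the two cases, $p=0$ and $p_e=1$ respectively give $\rho\le0$. Conversely, suppose $\max_d r_d(p)\le0$ and $M_e>v$. Every term of $r_e(p)$ is nonnegative, which forces $p_e=1$. Then $M_d-m_e=r_d(p)\le0$ for all $d\neq e$. $\square$

## 5. Impossibility Results

Fix $G$, a regular set $E$, Alice's strategy $\pi$, and a rational $\eta\in(0,1)$ with $9\eta\le\delta$. Divide time into *blocks*, where block $i$ has $i$ stages and ends at the *boundary* $t_i=i(i+1)/2$.

A *prefix* of length $n$ specifies Bob's strategy for the first $n$ stages, at all histories, using rational probabilities. A prefix is thus a finite object.

### 5.1. Commitment

We first measure the probability that Alice remains indistinguishable from an expert, however Bob tries to expose her.

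**Definition 5.1.** For a prefix $\sigma$ of length $n$, Alice's *commitment* to $d\in E$ is

$$c_d(\sigma)=\inf\ \Pr\nolimits_{\pi,\phi}\{S\}.$$

The infimum is over strategies $\phi$ extending $\sigma$ and measurable sets $S$ of infinite plays such that $\Pr_{d,\phi}\{S\mid h\}=1$ for all $h\in\mathcal H_n$.

Alice may acquire new commitments during play, but Bob can nearly exhaust them in finite time. The proof is in Appendix B.

**Lemma 5.2.** *There is a prefix $\sigma_1$, ending at a boundary, such that the vector $p=(c_d(\sigma_1))_{d\in E}$ lies in $P$, and $c_d(\sigma)\le p_d+\eta$ for every $d$ and every prefix $\sigma$ extending $\sigma_1$.*

Fix this $\sigma_1$ and $p$. By (2), we can choose an expert $e$ and a rational number $\theta$ with

$$r_e(p)\ge\rho(G,E),\qquad p_e+\eta<\theta<p_e+2\eta. \tag{4}$$

Bob will favor $e$. Note that $c_e(\sigma)<\theta$ for every extension $\sigma$ of $\sigma_1$.

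### 5.2. Audits and Routines

Bob needs two tools, which we construct in Appendices C and D. The first is an *audit*: a finite test that $e$ almost always passes, but that Alice passes with probability below $\theta$.

**Lemma 5.3.** *Let $\sigma$ be a prefix of length $n$ with $c_e(\sigma)<\theta$, and let $\beta>0$. For every sufficiently large $n'$, there are a prefix $\tau$ of length $n'$ extending $\sigma$ and a set $S\subseteq\mathcal H_{n'}$ such that, for all $h\in\mathcal H_n$ and $d\ne e$,*

$$\Pr\nolimits_{\pi,\tau}\{S\}<\theta,\qquad \Pr\nolimits_{e,\tau}\{S\mid h\}>1-\beta,\qquad \Pr\nolimits_{d,\tau}\{S\mid h\}<\beta. \tag{5}$$

The second is a pair of routines. The routine $\psi^+$ rewards $e$. The routine $\psi^-$ punishes every expert while holding any strategy to roughly $v$.

**Lemma 5.4.** *There are strategies $\psi^+,\psi^-$ with rational probabilities, guesses $g_i:\mathcal H_{t_i}\to E$, and numbers $\epsilon_i\to0$ such that, for every $h\in\mathcal H_{t_{i-1}}$ and $d\in E$:*

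1. *$\Pr_{d,\psi^\pm}\{g_i=d\mid h\}\ge1-\epsilon_i$.*
2. *$|W_i(e,\psi^+\mid h)-M_e|\le\epsilon_i$ and $|W_i(d,\psi^-\mid h)-m_d|\le\epsilon_i$.*
3. *$W_i(\pi',\psi^-\mid h)\le v+2\eta+\epsilon_i$ for every strategy $\pi'$.*

*If the payoffs are rational and the experts are computable, then the routines and guesses can be computed exactly.*

### 5.3. Proof of Theorem 4.5

**Bob's strategy.** We construct prefixes $\sigma_1,\sigma_2,\ldots$, each extending the last, whose lengths $n_1<n_2<\cdots$ are boundaries. Their union is $\phi$. *Round* $j$ consists of stages $n_j+1,\ldots,n_{j+1}$.

Each history of length $n_j$ carries a *label* $\lambda_j\in\{1,\ldots,j\}$, with $\lambda_1=1$. Every round ends in a pass or a failure. A pass sets $\lambda_{j+1}=\lambda_j$, and a failure sets $\lambda_{j+1}=j+1$.

Fix distinct actions $b^0,b^1\in B$, and suppose $\sigma_j$ and $\lambda_j$ are defined. Extend $\sigma_j$ by one stage in which Bob plays $b^1$. Apply Lemma 5.3 to this extension with $\beta=2^{-j}$, obtaining a prefix $\tau_j$ and a set $S_j$. We take their length $n_{j+1}=t_i$ large enough that round $j$ contains at least $j+1$ blocks and

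$$\Pr\nolimits_{d,\psi^\pm}\{g_i=d\mid h\}>1-2^{-j}\qquad\text{for all }d\in E,\ h\in\mathcal H_{t_{i-1}}. \tag{6}$$

We call this $g_i$ the round's *final guess*. For each $k<j$, let

$$z_{j,k}=\Pr\nolimits_{\pi,\tau_j}\{\lambda_j=k,\ h_{n_{j+1}}\notin S_j\}.$$

Declare each label $k<j$ either *suspect* or *trusted* in round $j$, in any way such that

$$\text{suspect}\ \Rightarrow\ z_{j,k}>\eta2^{-k-1},\qquad \text{trusted}\ \Rightarrow\ z_{j,k}<\eta2^{-k}. \tag{7}$$

At least one choice is always available. The label $j$ is *new*. Bob plays round $j$ according to the current label:

- If it is new, he follows $\psi^-$.
- If it is trusted, he follows $\psi^+$.
- If it is suspect, he first plays $b^1$ with probability $\eta$ and $b^0$ otherwise. If his recorded action is $b^1$, the round is *audited* and he continues with $\tau_j$. Otherwise he continues with $\psi^-$.

An audited round is passed if $h_{n_{j+1}}\in S_j$. Any other round is passed if its final guess is $e$. These rules define $\sigma_{j+1}$ and $\lambda_{j+1}$ at all histories, including those of probability zero.

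**Each label is eventually trusted.** Let $w_{j,k}=\Pr_{\pi,\phi}\{\lambda_j=k\}$. A lost label is never regained, so $w_{j,k}$ is nonincreasing for $j\ge k$. If $k$ is suspect in round $j$, the probability of holding label $k$, being audited and failing is exactly $\eta z_{j,k}$. In that case

$$w_{j+1,k}\le w_{j,k}-\eta^22^{-k-1}.$$

Thus $k$ is suspect in at most $2^{k+1}/\eta^2$ rounds, and is trusted in all sufficiently late rounds. The status of a label in a given round does not depend on the realized play.

**Alice is rarely trusted.** Let $T_j$ be the event that $\lambda_j$ is trusted in round $j$. This event is determined by stage $n_j$, and both $\phi$ and $\tau_j$ extend $\sigma_j$. By (4), (5) and (7),

$$\Pr\nolimits_{\pi,\phi}\{T_j\}=\Pr\nolimits_{\pi,\tau_j}\{T_j\}\le\Pr\nolimits_{\pi,\tau_j}\{S_j\}+\sum_{k\text{ trusted}}z_{j,k}\le p_e+3\eta. \tag{8}$$

Each round is also audited with probability at most $\eta$.

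**Bob is open-ended.** Let $X_s$ be the realized average payoff over the first $s$ stages. Let $Y_i$ be the total payoff in block $i$, and let $\hat Y_i$ be its conditional expectation given $h_{t_{i-1}}$. We have $|Y_i-\hat Y_i|\le i$ and $\sum_i i^2/t_i^2<\infty$. For any strategies and any starting history, the strong law for martingales therefore gives

$$X_{t_I}-\frac1{t_I}\sum_{i\le I}\hat Y_i\to0\quad\text{almost surely}. \tag{9}$$

Since $t_{I+1}/t_I\to1$, it suffices to evaluate limiting averages at boundaries. Define the following pairwise disjoint events:

- $C_e$: the label is trusted in all but finitely many rounds, and $X_s\to M_e$.
- $C_d$, for $d\ne e$: in all but finitely many rounds the label is new and the final guess is $d$, and $X_s\to m_d$.

We claim that

$$\Pr\nolimits_{d,\phi}\{C_d\mid h\}=1\qquad\text{for all }d\in E,\ h\in\mathcal H. \tag{10}$$

Suppose Alice follows $e$ from $h$. By (5) and (6), she fails each round $j$ with $n_j\ge|h|$ with probability at most $2^{-j}$. By the Borel–Cantelli lemma, her label is almost surely eventually constant, and hence eventually always trusted. Bob then follows $\psi^+$ forever, so Lemma 5.4(2) and (9) give $X_s\to M_e$.

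Suppose instead that she follows $d\ne e$. She passes each such round with probability at most $2^{-j}$. The probability that the round is unaudited and its final guess differs from $d$ is also at most $2^{-j}$. Almost surely, then, all late rounds have a new label and final guess $d$. Bob follows $\psi^-$ in these rounds, so $X_s\to m_d$.

This proves (10). By bounded convergence, $\phi$ is open-ended, with $\mu_e=M_e$ and $\mu_d=m_d$ for $d\ne e$.

**Alice's payoff.** From now on, probabilities and expectations refer to $(\pi,\phi)$. Let $q_d=\Pr\{C_d\}$. Since $\phi$ extends $\sigma_1$, Definition 5.1 and (10) give $q_d\ge p_d$ for all $d$. Also $\Pr\{C_e\cap T_j\}\to q_e$, so (8) yields

$$p_e\le q_e\le p_e+3\eta. \tag{11}$$

Let $D$ be the complement of $\bigcup_dC_d$. As $j\to\infty$,

$$\Pr\{D\cap T_j\}\le\Pr\{T_j\}-\Pr\{C_e\cap T_j\}\le3\eta+o(1). \tag{12}$$

Consider a block $i$ of round $j$, other than the round's first block. Let $Z_i$ indicate that the label is trusted or the round is audited. This is determined before block $i$ begins. If $Z_i=0$, Bob uses $\psi^-$ throughout the block. Lemma 5.4(3) therefore gives

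$$\hat Y_i\le i\,(v+2\eta+\epsilon_i+Z_i),$$

and (12), together with the bound on audits, gives $\mathrm E[1_DZ_i]\le4\eta+o(1)$.

Only $O(\sqrt I)$ rounds begin within the first $I$ blocks. Their first blocks, together with the initial $n_1$ stages, contain $O(I^{3/2})=o(t_I)$ stages. Summing over the other blocks, and using (9) with bounded convergence, we obtain

$$\limsup_s\mathrm E[1_DX_s]\le(v+2\eta)\Pr\{D\}+4\eta.$$

On $C_d$, the average $X_s$ converges to $\mu_d$. Hence

$$\overline V(\pi,\phi)\le q_eM_e+\sum_{d\ne e}q_dm_d+\Big(1-\sum_dq_d\Big)v+6\eta=M_e-r_e(q)+6\eta.$$

Since $q_d\ge p_d$ and $m_d\le v$, equations (2) and (11) give $r_e(q)\ge r_e(p)-3\eta$. By (4),

$$V(e,\phi)-\overline V(\pi,\phi)\ge\rho(G,E)-9\eta,$$

which proves (3). Proposition 4.4 then gives the minimax identities. The computability claim is proved in Section 5.5. $\square$

### 5.4. Open-Ended Regret

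Loftin and Oliehoek extend (1) to the *open-ended regret*

$$\mathcal R^{\rm oe}(\pi,\phi)=\max_{d\in E}\inf_hV(d,\phi\mid h)-V(\pi,\phi).$$

We can determine its minimax value as well.

**Corollary 5.5.** *For regular $E$, $\min_\pi\sup_\phi\mathcal R^{\rm oe}(\pi,\phi)=\rho(G,E)$.*

*Proof.* We always have $\mathcal R^{\rm oe}\le\mathcal R$, with equality when $\phi$ is open-ended. Apply Theorem 4.5. $\square$

### 5.5. Computability

Assume that the payoffs are rational, the experts are computable, and $\pi$ is a computable learner. The data $\eta,\theta,e,\sigma_1$ are finite, so they can be written into Bob's program. We do not claim that they can be computed from Alice's program.

Given $\sigma_j$ and $\lambda_j$, Bob dovetails through all candidates $(n_{j+1},\tau_j,S_j)$ of the required form. Conditions (5) and (6) are finitely many strict inequalities between real numbers that he can compute from the candidate. Any valid candidate is therefore verified in finite time. One exists by Lemmas 5.3 and 5.4, so the search halts.

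The numbers $z_{j,k}$ are also computable. For each $k<j$, Bob refines his approximation until he has verified one of the two overlapping inequalities in (7), and classifies $k$ accordingly. This determines $\sigma_{j+1}$ and $\lambda_{j+1}$ exactly.

To evaluate $\phi(h)$, he constructs prefixes until $n_j>|h|$. The procedure halts on every history and returns a rational distribution. This completes the proof of Theorem 4.5. $\square$

In particular, no computable learner has zero regret against all computable open-ended partners, even in the $2\times2$ coordination game.

## 6. Computable Horizons

Our proof bounds how often a label is suspect, but does not bound the last round in which this happens. The following result shows that some feature of this kind is necessary.

**Definition 6.1.** An open-ended strategy $\phi$ has a *computable horizon* if, for every $d\in E$ and $\beta>0$, there is a total computable function $f:\mathbb N\to\mathbb N_{\ge1}$ with the following property. If Alice follows $d$ from any history $h$, then with probability at least $1-\beta$, her average over the next $s$ stages is at least $\mu_d-\beta$ simultaneously for all $s\ge f(|h|)$.

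**Theorem 6.2.** *Let the payoffs be rational, let the experts be computable, and let $\varepsilon>0$.*

1. *For every rational $\xi\in[0,1]$, some computable learner has $V(\pi,\phi)\ge\xi-\varepsilon$ whenever $\phi$ has a computable horizon and $\max_d\mu_d>\xi$.*
2. *Some computable learner has regret at most $\exp(-1)+\varepsilon$ against every partner with a computable horizon.*

The proof is in Appendix E. Since $\exp(-1)<\frac12\le1-\frac1N$, the partner in Theorem 4.5 cannot in general be given a computable horizon.

The partners used to prove (1) let some expert earn $1$ after a waiting period. By part 1, a single computable learner has arbitrarily small regret against all such partners whose waiting periods are computable.

## 7. Conclusion

For regular experts, knowing that a partner will eventually forgive does not lower the minimax regret. A lottery drawn before play is optimal, and restricting both agents to computable strategies does not change the value. A computable bound on the time to forgiveness can help, even when Alice does not know the bound. We leave open the exact minimax regret under that assumption, and the minimax regret for expert sets that are not regular.

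## A. Proof of Proposition 4.3

Form the directed graph on $B^k$ in which the edge $(u,b)$ leads to the last $k$ symbols of $ub$. Give this edge weight $G(f_e(u),b)$. Apart from at most $k$ initial stages, the expected total payoff of $e$ equals the expected weight of the walk traced by Bob's actions.

Let $m_e$ and $M_e$ be the least and greatest mean weights of a simple cycle. Every walk decomposes into simple cycles and a path of fewer than $|B|^k$ edges. Conversely, Bob can reach any cycle in $k$ steps and then repeat it. This proves (R1) with error $O(1/s)$, uniformly in $h$. For $k=0$ the cycles are loops, which gives the stated formulas.

For (R2), Bob repeats a fixed nonempty word containing every $u\in B^k$. In $s$ stages he observes $\Omega(s)$ independent samples from each $f_e(u)$. He guesses the expert whose map is closest to the empirical frequencies. The maps are distinct, so Chebyshev's inequality bounds the error probability by $O(1/s)$, uniformly in $h$. $\square$

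## B. Proof of Lemma 5.2

Let $\sigma'$, of length $n'$, extend $\sigma$, of length $n$. Suppose $(\phi,S)$ is admissible in the definition of $c_d(\sigma')$. Conditioning on $h_{n'}$ shows that $\Pr_{d,\phi}\{S\mid h\}=1$ for every $h\in\mathcal H_n$. The pair is therefore admissible for $\sigma$, and $c_d(\sigma)\le c_d(\sigma')$.

Next, extend any prefix $\sigma$ by running the experiments of (R2) one after another, with the $j$th long enough to have error at most $2^{-j}$. Let $S_d$ be the event that all but finitely many guesses equal $d$. By the Borel–Cantelli lemma, $S_d$ is admissible for $c_d(\sigma)$. These events are disjoint and use the same extension of $\sigma$, so $\sum_dc_d(\sigma)\le1$.

Choose $\sigma_1$ so that $\sum_dc_d(\sigma_1)$ is within $\eta$ of its supremum over all prefixes. By monotonicity, we may lengthen it to a boundary. Under any further extension, no term decreases and the sum increases by at most $\eta$. Hence no term increases by more than $\eta$. $\square$

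## C. Proof of Lemma 5.3

Choose a pair $(\phi,S^0)$ admissible for $c_e(\sigma)$ with $\Pr_{\pi,\phi}\{S^0\}<\theta$. The events determined by finitely many stages form an algebra that generates all measurable events. They therefore approximate $S^0$ arbitrarily well under the finite measure

$$\Pr\nolimits_{\pi,\phi}+\sum_{h\in\mathcal H_n}\Pr\nolimits_{e,\phi}\{\cdot\mid h\}.$$

So there is an event $S^1$, determined by some stage $n''\ge n$, with $\Pr_{\pi,\phi}\{S^1\}<\theta$ and $\Pr_{e,\phi}\{S^1\mid h\}>1-\beta/2$ for all $h\in\mathcal H_n$.

Take any $n'>n''$ with $\alpha_{n'-n''}<\beta/2$. Let Bob follow $\phi$ through stage $n''$, and then run the experiment of (R2) through stage $n'$. Let $S$ be the event that $S^1$ occurs and the experiment returns $e$. All the inequalities in (5) now hold.

These inequalities are strict, finite in number, and continuous in Bob's finitely many action probabilities. We can therefore replace his probabilities after stage $n$ by rational ones, which gives $\tau$. $\square$

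## D. Proof of Lemma 5.4

Fix a rational $y\in\Delta(B)$ with $\max_aG(a,y)\le v+\eta$. In block $i$, set $\ell=\lfloor\sqrt i\rfloor$ and $\gamma=\alpha_\ell+1/\ell$.

Both routines spend the first $\ell$ stages on an identification experiment with rational probabilities. Given the history at the start of the block, the experiment and its guess are chosen to minimize the largest error probability over $E$, to within $1/\ell$. We let $g_i$ be this guess. By (R2), its error probability is at most $\gamma$.

The rest of the block is cut into *segments* of $\ell$ stages. In the fewer than $\ell$ stages left over, Bob plays $y$. In each segment he uses a rational strategy chosen from the history at the segment's start:

- Under $\psi^+$, it maximizes the expected average payoff of $e$ over the segment, to within $1/\ell$.
- Under $\psi^-$, it minimizes that of the expert $g_i$, to within $1/\ell$.

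The routine $\psi^-$ also has an *alarm*. If the total payoff in the first $u$ segments exceeds $u\ell(v+\eta)+\eta i$, Bob plays $y$ for the rest of the block.

If $\gamma>\eta$, which happens for finitely many $i$, take $\epsilon_i=1$. Otherwise take

$$\epsilon_i=2\gamma+\frac{2\ell}i+\frac{\ell}{\eta^2i}.$$

Part 1 is immediate. By (R1), $|W_i(e,\psi^+\mid h)-M_e|\le\gamma+2\ell/i$.

Now let Alice follow $d$ against $\psi^-$, and condition on an outcome of the experiment with $g_i=d$. With the alarm disabled, each segment total has conditional mean within $\ell\gamma$ of $\ell m_d$. The expected block average is then within $\gamma+2\ell/i$ of $m_d$.

Since $m_d+\gamma\le v+\eta$, the alarm can sound only if the martingale of centered segment totals exceeds $\eta i$. This martingale has variance at most $(i/\ell)\ell^2$. By the Doob–Kolmogorov inequality, the alarm sounds with probability at most $\ell/(\eta^2i)$. Adding this probability and that of a wrong guess proves part 2.

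For part 3, let $u$ be the number of segments played until the alarm sounds, or the total number if it never does. These segments pay at most $u\ell(v+\eta)+\eta i+\ell$. Every later stage has conditional expected payoff at most $v+\eta$, and the experiment pays at most $\ell$. The expected block total is thus at most $i(v+2\eta)+2\ell$.

Finally, suppose the payoffs are rational and the experts computable. Each optimization above ranges over finitely many guess maps and a finite product of simplices. Its objective is computable and has a computable Lipschitz bound, so a rational grid search solves it to within $1/\ell$. The value $v$ is rational, so the alarm condition is decidable. $\square$

## E. Proof of Theorem 6.2

**Part 1.** Enumerate all pairs $(f_k,d_k)$, $k\ge1$, of a partial computable function with positive integer values and an expert. Independently for each $k$, Alice privately draws $\kappa_k$ uniformly from $\{1,\ldots,2^kL\}$, where $L\ge1/\varepsilon$ is a fixed power of two. She makes each draw when it is first needed.

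She visits the indices in a computable order that lists each one infinitely often. Suppose she visits $k$ after $n$ stages. She opens a new *query* $f_k(n)$ provided that $k$ has had fewer than $\kappa_k$ queries and all of them halt within $n$ computation steps. If she opens the $\kappa_k$th query, she starts *trial* $k$. In every other case she plays one fixed action and moves on.

During trial $k$ she follows $d_k$. She ends the trial after $s$ stages if $f_k(n)$ has halted within $s$ steps and, for some $s'$ with $f_k(n)\le s'\le s$, the first $s'$ stages of the trial average less than $\xi$. She then resumes her visits. This defines a computable learner.

Say that $k$ is *stuck* if its trial starts with a query that never halts. Fix all $\kappa_{k'}$ with $k'\ne k$, and fix the random numbers used to sample both players' actions. Suppose $\kappa_k=c$ makes $k$ stuck. For any larger value of $\kappa_k$, play is the same until the $c$th query is opened. That query never halts, so trial $k$ never starts. Hence at most one value of $\kappa_k$ makes $k$ stuck, and

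$$\Pr\{\text{some index is stuck}\}\le\sum_k\frac1{2^kL}\le\varepsilon.$$

Choose $d$ with $\mu_d>\xi$, take any $\beta\in(0,\mu_d-\xi)$, and let $f$ be given by Definition 6.1. Let $k$ be an index of $(f,d)$. If no trial lasts forever, then $k$ is visited infinitely often and all its queries halt, so trial $k$ starts and ends. Conditional on everything up to its start, it ends with probability at most $\beta$. Since $\beta$ is arbitrary, almost surely some trial lasts forever.

An endless trial that is not stuck has $\liminf_sX_s\ge\xi$. Fatou's lemma gives $V(\pi,\phi)\ge(1-\varepsilon)\xi\ge\xi-\varepsilon$.

**Part 2.** Fix an integer $K\ge2/\varepsilon$. Alice draws $x$ with density $1/x$ on $[\exp(-1),1]$, and runs the learner of part 1 with $\xi=\lfloor Kx\rfloor/K$ and tolerance $\varepsilon/2$. This is a finite mixture with computable weights, and hence a computable learner.

Let $\mu^*=\max_d\mu_d$. If $\mu^*\le\exp(-1)$, the claim is immediate. Otherwise, superadditivity of the limit inferior gives

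$$V(\pi,\phi)\ge\int_{\exp(-1)}^{\mu^*}\frac{x-\varepsilon}{x}\,dx\ge\mu^*-\exp(-1)-\varepsilon.\qquad\square$$
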